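# The Price of Double Differencing in Robust Linear Regression with Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Satellite positioning removes clock offsets by double differencing, which mixes four measurement errors into every label. We study the cost of this step when most errors are outliers. Our model is linear, with $d$ standard Gaussian features, $n$ clean points, and $m$ noisy links arranged in $k\times k$ receiver–satellite tables. Each table has its own clocks. Link errors are i.i.d. from an unknown law with mass at least $\alpha$ on $[-1,1]$, where $\alpha$ is below an absolute constant.

We prove that, in the worst case and with constant probability, every estimator has squared error $\Omega(d/(n+m\mathcal J))$. Here $\mathcal J=k^{7/3}\alpha^{16/3}$ if $2\le k\le c/\alpha$, and $\mathcal J=\alpha^2$ if $k\ge C\alpha^{-1}\log(1/\alpha)$. Given $n\ge12d$, the bound is attained up to a constant factor: at every $m$ when $k=2$, and as $m\to\infty$ with everything else fixed for the other $k$ in these ranges. For $k=2$, earlier results left the exponent of $\alpha$ between $2$ and $8$. We also show that even convex losses on the double differences cannot improve on $8$ in asymptotic variance.

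## 1 Introduction

A high precision positioning service learns a correction model from a network of ground receivers. Every measurement contains an unknown receiver clock and an unknown satellite clock, so the model is trained on double differences, in which both cancel. Lin et al. [13] describe such a system and report that a large share of its double differences fail validity tests. They formalize the task as regression from a clean set together with a noisy set whose errors are symmetric and heavy-tailed. They propose Filter-Reweight-Retrain (FRR), and argue that its breakdown point tends to one as the noisy set grows.

We ask how much any method can extract from the noisy set in this limit. Without clocks the answer is known: if a fraction $\alpha$ of the errors are small, a noisy point is worth about $\alpha^2$ clean ones [6]. A double difference, however, is only guaranteed to be good when all four of its links are. Applying the same theory to it gives a value of $\alpha^8$.

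Neither value is right. Assume Gaussian features and independent link errors. With two receivers and two satellites, a noisy link is worth $\alpha^{16/3}$ clean points, up to constants. With $k$ of each, its value in large samples is as follows.

| Table size | Value of one noisy link |
|---|---|
| $2\le k\le c/\alpha$ | $k^{7/3}\alpha^{16/3}$ |
| $k\ge C\alpha^{-1}\log(1/\alpha)$ | $\alpha^2$ |

The first expression is only of order $\alpha^3$ at the end of its range. So the value rises by a factor $1/\alpha$ while the table grows by a logarithmic factor. Our lower bound applies to all estimators, and therefore limits every refinement of FRR in this model.

Section 2 reviews earlier work, and Section 3 gives the model and an estimator. Section 4 proves the main theorem. Section 5 treats convex baselines, and Section 6 concludes. The lemmas are proved in the appendices.

## 2 Related Work

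For least squares, differencing is equivalent to fitting the clocks as free parameters [16]. In statistics the clocks are called two-way fixed effects. Chiang et al. [3] prove asymptotic normality of quantile regression with such effects, without moment conditions, as both sides of the table grow. We instead study the worst-case dependence on $\alpha$, including tables too small for the clocks to be fitted accurately.

For regression with outliers independent of the features, the closest result is that of d'Orsi, Novikov and Steurer [6]. With Gaussian features and $m\gtrsim d/\alpha^2$ independent points, Huber regression has squared error $O(d/(\alpha^2m))$, and this is optimal. For our $k=2$ model this gives the upper bound $d/(\alpha^8m)$ and the lower bound $d/(\alpha^2m)$, ignoring the clean set.

In the subset-of-signals model, errors are symmetric and unimodal, and a fraction $\alpha$ have variance at most one. There the rate is $d/(\alpha^{4/3}m)$ up to logarithms, once $m$ is large enough [12, 5, 4]. From that literature we take the two-scale Gaussian mixture and the idea of balancing a narrow peak against a wide background. Compton and Schramm [4] also prove a barrier for convex losses. These works have no clocks, and we do not assume unimodality.

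Several other tools are borrowed:

- Least Fisher information and its variational form are due to Huber [11]. Smoothed Fisher information is used in [9].
- One-step correction and selection of a score by sample splitting follow Bickel [1, 2].
- Our two clock fits adapt regression depth [15] and maximum consensus [7].
- The lower bound uses two posterior samples, as is usual for planted models.

The new work is the evaluation of the least information once the clocks are removed.

## 3 Model and Algorithm

### 3.1 Double Differences

There are $T$ epochs. In each, $k$ receivers track $k$ satellites, so there are $m=k^2T$ links. The link $e=(r,s)$ in epoch $t$ measures
$$y^t_{rs}=\langle w^*,x^t_{rs}\rangle+a^t_r+b^t_s+\xi^t_{rs}.$$
The features are i.i.d. $N(0,I_d)$ and the clocks $a^t,b^t$ are arbitrary. The errors are i.i.d., independent of the features, with a law in
$$\mathcal F_\alpha=\{F:F([-1,1])\ge\alpha\}.$$
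The learner sees the features and all double differences $y^t_{rs}-y^t_{rs'}-y^t_{r's}+y^t_{r's'}$. It also has $n$ independent clean points $y=\langle w^*,x\rangle+N(0,1)$ with $x\sim N(0,I_d)$.

Let $\mathcal C$ be the space of tables of the form $(a_r+b_s)$, and let $D$ be the orthogonal projection onto $\mathcal C^\perp$. Seeing the double differences of $y$ is the same as seeing $Dy$. We call a function of $Dy$ *invariant*.

For $k=2$ each epoch gives one label with symmetric noise. This is the setting analyzed in [13], with Gaussian in place of bounded sub-gaussian variables. The independence of the four link errors is our modelling assumption.

Throughout, $c,C$ and the constants in $\lesssim$ are absolute. We fix a small $c_0$ and a large $C_0$, assume $\alpha\le c_0$, and consider the two regimes
$$\mathcal J=\begin{cases}k^{7/3}\alpha^{16/3},&2\le k\le c_0/\alpha\quad\text{(small tables)},\\ \alpha^2,&k\ge C_0\alpha^{-1}\log(1/\alpha)\quad\text{(large tables)}.\end{cases}\tag{1}$$

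### 3.2 A One-Step Algorithm

Like FRR, our estimator starts from the clean set. A least squares refit with a fixed cutoff keeps a constant share of the initial error [10], so we finish with a Newton step instead.

Let $U$ be a bounded invariant function, which serves as the score of link $(1,1)$. For $e=(r,s)$, obtain $U_e$ by first swapping rows $1,r$ and columns $1,s$. Let $G$ be an independent table of i.i.d. $N(0,1)$ entries.

> **Algorithm 1**
>
> 1. Compute the least squares estimate $w^{\rm init}$ on the clean set.
> 2. Form the residuals $\tilde y^t_e=y^t_e-\langle w^{\rm init},x^t_e\rangle$, which are needed only modulo $\mathcal C$.
> 3. Set $u^t_e=\mathbb E_G\,U_e(\tilde y^t+G)$ and $\dot u^t_e=\mathbb E_G[G_eU_e(\tilde y^t+G)]$.
> 4. Output $\bar w=w^{\rm init}+\sum_{t,e}u^t_ex^t_e\big/\sum_{t,e}\dot u^t_e$.

Put $\rho(x)=e^{-x^2/2}$, $\Psi(x)=\int_0^x\rho$ and $\psi(x)=x\rho(x)$. For $k=2$, with $\Delta$ the double difference, we use
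$$U=\psi(\Delta)+\alpha^{4/3}\Psi(\Delta).\tag{2}$$

**Remark 1.** The first term in (2) is a soft filter. The second leaves every rejected point a small, bounded influence.

## 4 Theoretical Analysis

Our main result is Theorem 3. Both of its directions rest on one quantity. Let $\xi$ be a table with i.i.d. entries of law $F$, and put $z=\xi+G$. Define
$$I(U,F)=\frac{(\mathbb E\,G_{11}U(z))^2}{\mathbb E\,U(z)^2},\qquad J_k(F)=\sup_UI(U,F)=\mathbb E\big(\mathbb E[G_{11}\mid Dz]\big)^2,$$
where $U$ ranges over bounded invariant functions. This is the Fisher information in $Dz$ about a shift of one link. By symmetry it is the same for every link.

The first lemma converts information into accuracy. It is proved in Appendix A.

**Lemma 1.** *Condition on the clean set, and suppose $v=w^*-w^{\rm init}$ has $\|v\|\le1$. Let $I=I(U,F*N(0,\|v\|^2))$. If $TI\ge80$, then with probability at least $0.9$ Algorithm 1 satisfies $\|\bar w-w^*\|^2\le160\,d/(mI)$.*

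The second lemma shows that every admissible law leaves enough information. It is proved in Appendix B.

**Lemma 2.** *In both regimes of (1), $J_k(F)\gtrsim\mathcal J$ for every $F\in\mathcal F_{\alpha/3}$. For $k=2$, the score (2) satisfies $I(U,F)\gtrsim\alpha^{16/3}$ for all such $F$.*

**Theorem 3.** *In the model of Section 3.1, let $(k,\alpha)$ be in either regime of (1). Put $\mathcal R=d/(n+m\mathcal J)$.*

*(a) There is a symmetric $F^*\in\mathcal F_\alpha$, depending only on $k$ and $\alpha$, with the following property. For all $n,T,d$ and every estimator $\hat w$, some $w^*$ gives $\mathbb P(\|\hat w-w^*\|^2\ge c\mathcal R)\ge1/3$.*

*(b) Let $k=2$ and $n\ge12d$. An estimator that knows $\alpha$ but not $F$ satisfies $\mathbb P(\|\hat w-w^*\|^2>C\mathcal R)\le1/5$ for all $T$, $w^*$ and $F\in\mathcal F_\alpha$.*

*(c) Fix $k,\alpha,d$ and $n\ge12d$. An estimator that does not know $F$ satisfies $\limsup_{T\to\infty}\sup_{w^*}\mathbb P(\|\hat w-w^*\|^2>C\mathcal R)\le1/5$ for each $F\in\mathcal F_\alpha$.*

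**Proof.** For (a), we construct a symmetric $F_0$ with $F^*=F_0*N(0,1)\in\mathcal F_\alpha$ and
$$J_k(F_0)\lesssim\mathcal J.\tag{3}$$
For large tables take $F_0=N(0,L^2-1)$ with $L=1/(4\alpha)$. Then $\mathbb E[G_{11}\mid z]=z_{11}/L^2$, which gives (3).

For small tables take
$$F_0=\theta\delta_0+(1-\theta)N(0,L^2-1),\qquad\theta=2\alpha,\qquad L=(k^{7/2}\alpha^8)^{-1/3}\ge2.$$
Regard the links as edges of the complete bipartite graph, and let $H$ be the set of edges with $\xi_f=0$. Given $H$, we have $z\sim N(0,\Sigma)$, where $\Sigma$ is diagonal with entries $1$ on $H$ and $L^2$ elsewhere. With $e=(1,1)$,
$$J_k(F_0)=\mathbb E\big(\mathbb E[z_e/\Sigma_{ee}\mid Dz]\big)^2.$$
Split $z_e/\Sigma_{ee}$ according to four events:

- $E_0$: $e\notin H$.
- $E_1$: $e\in H$, and $e$ lies on no cycle of $H$.
- $E_2$: $e$ lies on exactly one cycle of $H$.
- $E_3$: $e$ lies on at least two cycles of $H$.

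Let $S_i=\mathbb E(\mathbb E[1_{E_i}z_e/\Sigma_{ee}\mid Dz])^2$, so that $J_k(F_0)\le4\sum_iS_i$. Conditioning on more variables can only increase $S_i$. Clearly $S_0\le L^{-2}$.

*Step 1: no cycle.* For a vertex set $K$, let $\gamma^K_{rs}=1[r\in K]-1[s\in K]$. This table lies in $\mathcal C$ and is supported on the at most $k|K|$ edges leaving $K$. Put $X_K=\langle\gamma^K,\Sigma^{-1}z\rangle$. Given $H$, we have $\operatorname{Cov}(z,X_K)=\gamma^K$, so $X_K$ is independent of $Dz$.

On $E_1$, let $K$ be the component of row $1$ in $H\setminus\{e\}$. The only edge of $H$ leaving $K$ is $e$. Thus $\operatorname{Var}(z_e-X_K\mid H)\le k|K|/L^2$, while $\mathbb E[X_K\mid Dz,H]=0$. Counting paths gives $\mathbb E|K|\le\sum_i(k\theta)^i\le2$. Hence $S_1\le2\theta k/L^2\le L^{-2}$.

*Step 2: several cycles.* On $E_3$, the edge $e$ belongs to a subgraph of $H$ made of three internally disjoint paths with common endpoints. Such a subgraph has $\ell\ge6$ edges and $\ell-1$ vertices. At most $2\ell^3k^{\ell-3}$ of them contain $e$. Therefore
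$$S_3\le\mathbb P(E_3)\le\sum_{\ell\ge6}2\ell^3k^{\ell-3}\theta^\ell\lesssim k^3\alpha^6.$$

*Step 3: one cycle.* We reveal all of $H$ except the cycle. On $E_2$, let $H_0$ be $H$ with the edges of that cycle removed. On $E_0$ let $H_0=H$, and otherwise give $H_0$ a dummy value.

Fix $h\not\ni e$. Call a cycle $\Gamma\ni e$ *admissible* if its vertices lie in distinct components of $h$. Then $H_0=h$ exactly when $H=h$ or $H=h\cup\Gamma$ for an admissible $\Gamma$. Indeed, a path in $h$ between two vertices of $\Gamma$ would create a second cycle through $e$, and without such a path there is none.

Relative to $H=h$, the alternative $h\cup\Gamma$ has prior odds $\beta^{|\Gamma|}$, where $\beta=\theta/(1-\theta)$. Its likelihood ratio is $\prod_{f\in\Gamma}L\exp(-(1-L^{-2})z_f^2/2)$. Since $L\ge2$, this ratio times $|z_e|$ is at most $2g_\Gamma(z)$, where
$$g_\Gamma(z)=\prod_{f\in\Gamma}Le^{-z_f^2/4}.$$
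Write $\mathbb P_h,\mathbb E_h$ for conditioning on $H=h$. Restricted to $\{H_0=h\}$, the law of $Dz$ has density $\mathbb P(H=h)M(Dz)$ with respect to its law under $\mathbb P_h$, where $M\ge1$. Bayes' formula gives
$$\big|\mathbb E[1_{E_2}z_e\mid Dz,H_0=h]\big|\le\frac2M\sum_\Gamma\beta^{|\Gamma|}\,\mathbb E_h[g_\Gamma\mid Dz].$$
Let $z,z'$ be conditionally i.i.d. given $Dz$ under $\mathbb P_h$. Squaring and integrating,
$$S_2\le4\sum_h\mathbb P(H=h)\sum_{\Gamma,\Gamma'\text{ admissible}}\beta^{|\Gamma|+|\Gamma'|}\,\mathbb E_h[g_\Gamma(z)g_{\Gamma'}(z')].\tag{4}$$

*Step 4: the Gaussian integral.* Let $\eta=z-\mathbb E_h[z\mid Dz]$. The Gaussian vectors $\bar z=(z+z')/2$ and $\delta=z-z'$ are independent, with
$$\operatorname{Cov}\bar z\succeq\Sigma/2,\qquad\operatorname{Cov}\delta=2\operatorname{Cov}\eta.$$
No edge of $\Gamma\cup\Gamma'$ is in $h$, so the density of $\bar z$ on these edges is at most $L^{-|\Gamma\cup\Gamma'|}$. Integrating out $\bar z$,
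$$\mathbb E_h[g_\Gamma(z)g_{\Gamma'}(z')]\le4^{|\Gamma\cup\Gamma'|}\,\mathbb E_h\prod_{f\in\Gamma\cap\Gamma'}Le^{-\delta_f^2/8}.\tag{5}$$

Let $A$ be a proper subset of the edges of $\Gamma$. Delete from $\Gamma$ an edge outside $A$, and traverse the remaining path. For $f\in A$, let $K$ be the component of $h$ containing the later endpoint of $f$. By admissibility, $\gamma^K$ equals $\pm1$ on $f$ and vanishes on the earlier edges. Also $\operatorname{Cov}(\eta,X_K)=\gamma^K$ and $\operatorname{Var}X_K\le k|K|/L^2$.

By Cauchy–Schwarz, $\eta_f$ minus any linear combination of the earlier coordinates has variance at least $L^2/(k|K|)$. This bounds the conditional density of $\delta_f$ given the earlier coordinates. Integrating one edge at a time gives
$$\mathbb E_h\prod_{f\in A}Le^{-\delta_f^2/8}\le(2k)^{|A|/2}\prod_{u\in V(\Gamma)}|K_u|,\tag{6}$$
where $K_u$ is the component of the vertex $u$ in $h$. If $\Gamma\ne\Gamma'$, we apply (6) with $A=\Gamma\cap\Gamma'$. If $\Gamma=\Gamma'$, we bound one factor in (5) by $L$ and let $A$ be the other edges.

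*Step 5: summation.* For admissible $\Gamma$, the product in (6) is at most the number of families of disjoint paths in $h$, one starting at each vertex of $\Gamma$. Hence
$$\sum_{h:\ \Gamma\text{ admissible}}\mathbb P(H=h)\prod_{u\in V(\Gamma)}|K_u|\le\Big(\sum_i(k\theta)^i\Big)^{|\Gamma|}\le2^{|\Gamma|}.$$
At most $k^{\ell-2}$ cycles of length $\ell$ contain $e$. Moreover, for fixed $\Gamma$,
$$\sum_{\Gamma'\ni e,\ |\Gamma'|=\ell}k^{|\Gamma\cap\Gamma'|/2}\le k(3k)^{\ell-2}.$$
To see this, trace $\Gamma'$ from $e$. Its first and last edges each contribute at most $\sqrt k$. Each other step has at most two choices of weight $\sqrt k$ and at most $k$ of weight one. Now (4)–(6) give
$$S_2\lesssim\sum_{\ell\ge4}k^{\ell-2}(C\alpha)^{2\ell}Lk^{(\ell-1)/2}+k\Big(\sum_{\ell\ge4}(3k)^{\ell-2}(C\alpha)^\ell\Big)^2\lesssim Lk^{7/2}\alpha^8+k^5\alpha^8.$$
Our choice of $L$ makes $L^{-2}=Lk^{7/2}\alpha^8=\mathcal J$. The other terms are $k^3\alpha^6=(k\alpha)^{2/3}\mathcal J$ and $k^5\alpha^8=(k\alpha)^{8/3}\mathcal J$. This proves (3).

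*Step 6: from information to error.* Under $F^*$ the error table is distributed as $z$. The density $\nu$ of $Dz$ is a finite Gaussian mixture, and $-\nabla\log\nu(Dz)=\mathbb E[G\mid Dz]$. So for any fixed table $\zeta$,
$$\big\|\sqrt{\nu(\cdot-D\zeta)}-\sqrt\nu\big\|_2^2\le\tfrac14\,\mathbb E\langle\zeta,\mathbb E[G\mid Dz]\rangle^2.$$
Take $\zeta_f=\langle w-w',x_f\rangle$ and average over the features. The right side becomes $\frac14k^2J_k(F_0)\|w-w'\|^2$. A clean point likewise contributes at most $\frac14\|w-w'\|^2$. Squared Hellinger distance is subadditive on products, so the data laws satisfy
$$\mathrm{TV}(P_w,P_{w'})\le\tfrac12\|w-w'\|\sqrt{n+mJ_k(F_0)}.$$
Following Assouad, draw $w^*$ uniformly from $\{\pm\epsilon\}^d$, with $\epsilon=0.1/\sqrt{n+mJ_k(F_0)}$. Any estimator gets each sign wrong with probability at least $0.45$. It therefore gets at least $d/10$ signs wrong with probability at least $0.35/0.9>1/3$. Its squared error is then at least $d\epsilon^2/10$. With (3), this proves (a).

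*Step 7: the upper bounds.* We have $\mathbb E\|v\|^2=d/(n-d-1)\le0.1$, so $\|v\|\le1$ with probability at least $0.9$. Convolution with a centered Gaussian of variance at most one keeps at least a third of the mass on $[-1,1]$. Thus $F_v=F*N(0,\|v\|^2)\in\mathcal F_{\alpha/3}$ on this event.

For (b), output $w^{\rm init}$ if $m\mathcal J\le Cn$, and apply Markov's inequality. Otherwise run Algorithm 1 with the score (2), and apply Lemmas 1 and 2.

For (c), fix a sequence $U^{(1)},U^{(2)},\dots$ that is uniformly dense among the compactly supported continuous functions $\mathcal C^\perp\to[-1,1]$. Let $\kappa_i=\mathbb E\,G_{11}U^{(i)}$ and $V_i=\mathbb E(U^{(i)})^2$ under $F_v$. Add simulated tables $G$ to the residuals of the first half of the epochs, and form empirical versions $\hat\kappa_i,\hat V_i$. Choose $i\le T$ to maximize $\hat\kappa_i^2/(\hat V_i+T^{-1/8})$.

The summands are uniformly sub-gaussian, so all estimation errors are simultaneously $O_P(\sqrt{\log T/T})$. The criterion is therefore uniformly within $o_P(1)$ of $\kappa_i^2/(V_i+T^{-1/8})$. By density in $L^2$ and scale invariance of $I$, the maximum of the latter tends to $J_k(F_v)$. So the chosen score has $I\ge J_k(F_v)/2\gtrsim\mathcal J$ with probability tending to one. Apply Lemma 1 to the remaining epochs. The law of the error does not depend on $w^*$. ∎

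The exponents have an informal reading. Outliers of width $L$ carry information $L^{-2}$. A link lies on about $k^2$ rectangles, and each consists of inliers with probability about $\alpha^4$. A peak of that mass over a background of density $1/L$ carries information $\alpha^8L$. Averaging locates each clock to within $L/\sqrt k$, which thins the background by $\sqrt k$ for each of a rectangle's three free clock parameters. The worst $L$ balances $L^{-2}$ against $k^2\cdot k^{3/2}\alpha^8L$.

Two consequences stand out.

- **The tolerable noise ratio.** For $k=2$ and $n\ge12d$, the noisy set improves the order of the minimax error exactly when $\alpha\gg(n/m)^{3/16}$. Without clocks the exponent is $1/2$.
- **The value of large tables.** Splitting a large table into $2\times2$ blocks with separate clocks costs a factor of order $\alpha^{-10/3}$ in worst-case squared error, in large samples.

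## 5 Comparison with Convex Baselines

Huber regression and $\ell_1$ regression are two of the baselines in [13]. For $k=2$, the usual asymptotic variance of an M-estimator with score $\varphi$ is proportional to $\mathbb E\varphi(\Delta)^2/(\mathbb E\varphi'(\Delta))^2$. Here $\Delta$ is the double difference of the errors, and $\varphi'$ is a distributional derivative. One error law defeats every even convex loss, however it is tuned.

**Proposition 4.** *Let $k=2$ and $F=2\alpha N(0,1)+(1-2\alpha)N(0,\alpha^{-8})$, which lies in $\mathcal F_\alpha$. Every odd nondecreasing $\varphi$ with $0<\mathbb E\varphi(\Delta)^2<\infty$ satisfies $\mathbb E\varphi(\Delta)^2/(\mathbb E\varphi'(\Delta))^2\gtrsim\alpha^{-8}$.*

**Proof.** Write $\Delta=\sigma g$ with $g\sim N(0,1)$ independent of $\sigma$. Then $\sigma=2$ with probability $16\alpha^4$, and $\sigma\ge\alpha^{-4}$ otherwise. Gaussian integration by parts gives
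$$0\le\mathbb E\varphi'(\Delta)=\mathbb E[g\varphi(\sigma g)/\sigma]\le8\alpha^4\|\varphi(2g)\|_2+\alpha^4\|\varphi(\Delta)\|_2.$$
By monotonicity, $\|\varphi(2g)\|_2\le\|\varphi(\Delta)\|_2$. ∎

So these losses miss the optimal variance by a factor of order at least $\alpha^{-8/3}$.

## 6 Conclusion

For linear models with Gaussian features and i.i.d. link errors, a noisy link is worth $k^{7/3}\alpha^{16/3}$ clean points in small tables and $\alpha^2$ in large ones. The lower bound holds at every sample size. The matching upper bound holds at every sample size for $k=2$, and is asymptotic in general, with no claim of computational efficiency. We have not determined the rate in the logarithmic window between the two regimes. Very unbalanced tables and kernel models also remain open.

## Appendix A: Proof of Lemma 1

Let $\kappa=\mathbb E\,G_{11}U$ and $V=\mathbb EU^2$ under $F*N(0,\|v\|^2)$, so that $I=\kappa^2/V$. Draw an independent $G^t$ for each epoch. Modulo clocks, $\tilde y^t_e+G^t_e=\xi^t_e+\langle v,x^t_e\rangle+G^t_e$.

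The Gaussian vector $x^t_e-vG^t_e$ is uncorrelated with $\langle v,x^t_e\rangle+G^t_e$. These vectors are therefore i.i.d., centered, and independent of all the tables $D(\tilde y^t+G^t)$. Hence
$$\mathbb E\Big\|\sum_{t,e}(x^t_e-vG^t_e)\,U_e(\tilde y^t+G^t)\Big\|^2=(d+\|v\|^2)mV\le2dmV.$$
The conditional expectation of this sum given the data is $(\bar w-w^*)\sum\dot u^t_e$. By Jensen's and Markov's inequalities, its squared norm is at most $40dmV$ with probability at least $0.95$.

Next, $\mathbb E\dot u^t_e=\kappa$, and $\mathbb E(\dot u^t_e)^2\le V$ by Cauchy–Schwarz. The epochs are independent, so $\sum\dot u^t_e$ has variance at most $Tk^4V$. Its absolute value is at least $m|\kappa|/2$, except with probability $4/(TI)\le0.05$. Dividing gives the claim. ∎

## Appendix B: Proof of Lemma 2

The entries of $z=\xi+G$ have a positive continuous density, and $\mathbb P(|z_{11}|\le1)\ge\alpha/9$. If $U$ is bounded, invariant and Lipschitz in $z_{11}$, Gaussian integration by parts gives
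$$J_k(F)\ge I(U,F)=(\mathbb E\,\partial_{11}U)^2/\mathbb EU^2.\tag{7}$$
In particular, suppose $R=z_e-(\text{a function of the other entries})$ is invariant. Clipping $R-x$ at $\pm W$ shows that
$$J_k(F)\ge\mathbb P(|R-x|\le W)^2/W^2\qquad\text{for all }x\in\mathbb R,\ W>0.\tag{8}$$

Below, $\mathbb E_\omega$ averages over $\omega\sim N(0,1)$. We use $\psi^2\lesssim\rho$ and
$$\rho(x)=\mathbb E_\omega e^{i\omega x},\qquad\psi(x)=\mathbb E_\omega[-i\omega e^{i\omega x}],\qquad\psi'(x)=\mathbb E_\omega[\omega^2e^{i\omega x}].$$

### B.1 Tables of bounded size

Let $k=2$. The double difference $\Delta$ of $z$ has characteristic function $\chi(\omega)=|\mathbb Ee^{i\omega z_{11}}|^4\ge0$. Put
$$Q=\mathbb E\rho(\Delta)=\mathbb E_\omega\chi,\qquad B=\mathbb E\psi'(\Delta)=\mathbb E_\omega[\omega^2\chi].$$
By Hölder's inequality,
$$\alpha\lesssim\mathbb E\rho(z_{11})\le\mathbb E_\omega\chi^{1/4}\le B^{1/4}\big(\mathbb E_\omega|\omega|^{-2/3}\big)^{3/4}.\tag{9}$$
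So $B\gtrsim\alpha^4$. For the score (2), formula (7) gives
$$I(U,F)\gtrsim\frac{(B+\alpha^{4/3}Q)^2}{Q+\alpha^{8/3}}\gtrsim\min\{\alpha^{4/3}B,\ \alpha^{-8/3}B^2\}\gtrsim\alpha^{16/3}.$$
The same score on a $2\times2$ subtable proves the small-table bound for every $k$ below an absolute constant.

### B.2 Other small tables

We first estimate the clocks coarsely. Let $j=\lfloor k/2\rfloor$. Call the indices $1,\dots,j$ *front* and $j+1,\dots,2j$ *back*. Let $\mathcal B$ be the back-by-back block of $z$. The next lemma is proved in Appendix C.

**Lemma 5.** *There are absolute constants $C_1,k_0$ such that the following holds for $k\ge k_0$. Let $p=C_1/\sqrt k\le1/2$, and let $W$ be the length of a shortest interval that contains $z_{11}$ with probability $p$. There are statistics $\hat a_r,\hat b_s$, for front $r,s$, such that:*

1. *Each $R_{rs}=z_{rs}-\hat a_r-\hat b_s$ is invariant.*
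2. *The statistics do not use the front-by-front block. Given $\mathcal B$ they are independent, the $\hat a_r$ share one law, and the $\hat b_s$ share one law.*
3. *$\mathbb P(|\hat a_1+\hat b_1|\le5W)\ge1/2$.*

Put $q=\sqrt{\mathcal J}$, so that $q^3=k^{7/2}\alpha^8$. The variable $R_{11}$ lies in a fixed interval of length $11W$ with probability at least $p/2$. If $p/W\ge q$, then (8) finishes the proof. Assume from now on that $p/W<q$.

*The filter.* Let $\phi:\mathbb R\to[0,1]$ be $1/W$-Lipschitz, equal to one on $[-6W,6W]$, and zero outside $[-7W,7W]$. Every interval of length $W$ has probability at most $p$. So, uniformly in $x$,
$$\mathbb E\phi(z_{11}-x)\lesssim p,\qquad\mathbb E|\phi'(z_{11}-x)|\lesssim p/W.\tag{10}$$
Write
$$\phi_{rs}=\phi(R_{rs}),\qquad\pi_{rs}=\phi_{1s}\phi_{r1}\phi_{rs},\qquad\Delta_{rs}=z_{11}-z_{1s}-z_{r1}+z_{rs}.$$
With averages over $2\le r,s\le j$, define two invariant scores:
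$$U_\Psi=\operatorname{avg}\,\pi_{rs}\Psi(\Delta_{rs}),\qquad U_\psi=\operatorname{avg}\,\phi_{11}\pi_{rs}\psi(\Delta_{rs}).$$

*Positivity survives the filter.* Let
$$M_\omega=\mathbb E\big[e^{i\omega(z_{11}-z_{21})}\phi_{11}\phi_{21}\mid\mathcal B,\hat a_1,\hat a_2\big].$$
Under this conditioning the front columns, each with its $\hat b_s$, are i.i.d. Hence
$$\chi(\omega):=\mathbb E[e^{i\omega\Delta_{22}}\phi_{11}\pi_{22}]=\mathbb E|M_\omega|^2\ge|\mathbb EM_\omega|^2.$$
In the same way, the two rows are conditionally i.i.d. given $\mathcal B$ and $\hat b_1$, so
$$\mathbb EM_\omega=\mathbb E\big|\mathbb E[e^{i\omega z_{11}}\phi_{11}\mid\mathcal B,\hat b_1]\big|^2\ge|\mathbb E[e^{i\omega z_{11}}\phi_{11}]|^2.$$
This is the usual box-norm argument [8]. Now put
$$Q=\mathbb E[\rho(\Delta_{22})\phi_{11}\pi_{22}],\qquad B=\mathbb E[\psi'(\Delta_{22})\phi_{11}\pi_{22}]=\mathbb E_\omega[\omega^2\chi].$$
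We have $W>p/q\ge1$, so $\phi_{11}=1$ whenever $|z_{11}|\le1$ and $|\hat a_1+\hat b_1|\le5W$. Thus $\alpha\lesssim\mathbb E[\rho(z_{11})\phi_{11}]\le\mathbb E_\omega\chi^{1/4}$. As in (9), $B\gtrsim\alpha^4$.

*The first score.* We have $\mathbb E\,\partial_{11}U_\Psi\ge Q$. A product $\pi_{rs}\pi_{r's'}$ involves six, five or three distinct links, according as zero, one or two indices agree. By (10),
$$\mathbb EU_\Psi^2\lesssim p^6+p^5/k+p^3/k^2\lesssim k^{-3}.$$
So $J_k(F)\gtrsim k^3Q^2$, and we may assume $Q\le k^{-3/2}q$.

*The second score.* Here
$$\mathbb E\,\partial_{11}U_\psi=B+\mathbb E[\phi'(R_{11})\pi_{22}\psi(\Delta_{22})].$$
Expand $\psi$ in frequencies and factor the last term over the two columns. The first column contributes $O(p^2/W)$ by (10), and the second contributes $\overline{M_\omega}$. So the term is at most a constant times
$$(p^2/W)\,\mathbb E_\omega\big[|\omega|\chi^{1/2}\big]\le pq\sqrt B=C_1(k\alpha)^{2/3}\alpha^2\sqrt B$$
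in absolute value. For small enough $c_0$, it follows that $\mathbb E\,\partial_{11}U_\psi\ge B/2$.

Let $Y_{rs}$ be the summands of $U_\psi$. Then $\mathbb EY_{rs}^2\lesssim Q$. For $s\ne s'$, condition on $\mathcal B$, all $\hat a_r$, $\hat b_1$ and the first column of the front block. This makes $Y_{rs}$ and $Y_{r's'}$ independent. Their conditional means are each distributed as
$$\tau=\phi_{11}\phi_{21}\,\mathbb E_\omega\big[-i\omega e^{i\omega(z_{11}-z_{21})}\overline{M_\omega}\big].$$
By Cauchy–Schwarz and (10),
$$\mathbb EY_{rs}Y_{r's'}\le\mathbb E\tau^2\le\mathbb E\big[\phi_{11}\phi_{21}\,\mathbb E_\omega[\omega^2|M_\omega|^2]\big]\lesssim p^2B.$$
The case $r\ne r'$ follows by exchanging rows and columns, which leaves $\chi$ unchanged. Thus $\mathbb EU_\psi^2\lesssim Q/k^2+B/k$, and (7) gives
$$J_k(F)\gtrsim\min\{k^2B^2/Q,\ kB\}\gtrsim\min\{k^{7/2}\alpha^8/q,\ k\alpha^4\}=q^2.$$
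The last step uses $q^2=(k\alpha)^{4/3}\,k\alpha^4$.

### B.3 Large tables

Mark each link independently as *training* or *test*, with equal probabilities. For $\gamma\in\mathcal C$ let $A(\gamma)=\{e:|z_e-\gamma_e|\le1\}$. Given $z$, this set is constant on each face of an arrangement of $2k^2$ hyperplanes in $\mathbb R^{2k}$. An arrangement of $N$ hyperplanes in $\mathbb R^l$ has at most $\sum_{i\le l}2^i\binom Ni$ faces (see [14, Chapter 6]). So there are at most $(Ck)^{2k}$ such sets.

Consider three events:

- The training graph is connected.
- $|A(0)|\ge\alpha k^2/18$.
- Every $A(\gamma)$ of size at least $\alpha k^2/54$ has at least a third of its links of each kind.

By Hoeffding's inequality, the third fails with probability at most $2(Ck)^{2k}e^{-c\alpha k^2}$. This is small, because $\alpha k/\log k$ is large when $C_0$ is. The first two also fail with small probability. So all three hold with probability at least $1/2$.

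On a connected training graph, choose $\hat\gamma$ to maximize the number of training links in $A(\hat\gamma)$. To make $z-\hat\gamma$ invariant, subtract the least squares clock fit to the training links, apply a fixed selection rule, and add the fit back.

On the three events, $A(\hat\gamma)$ has at least $\alpha k^2/54$ training links, since $A(0)$ does. It therefore has at least $\alpha k^2/162$ test links. By averaging, some fixed connected training graph and some test link $e$ satisfy $\mathbb P(|z_e-\hat\gamma_e|\le1)\ge\alpha/324$. Now (8) gives $J_k(F)\gtrsim\alpha^2$. ∎

## Appendix C: Proof of Lemma 5

Choose $x_0$ to split a shortest interval of probability $p$ into two parts of probability $p/2$. Put
$$S(x)=1[x>x_0]-\mathbb P(z_{11}>x_0),\qquad\mu(x)=-\mathbb E\,S(z_{11}-x).$$
Then $\mu$ is increasing, $\mu(0)=0$, and $|\mu(x)|\ge p/2$ for $|x|\ge W$.

*Fitting the back block.* In this step, averages are over the back block, and $\gamma,\gamma'$ range over its clock tables. Define
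$$\operatorname{disc}(y)=\max_{\gamma'}\big|\operatorname{avg}\,\operatorname{sign}(\gamma'_{rs})S(y_{rs})\big|,$$
$$\varepsilon=\sup_{\gamma,\gamma'}\big|\operatorname{avg}\,\operatorname{sign}(\gamma'_{rs})\big(S(z_{rs}-\gamma_{rs})+\mu(\gamma_{rs})\big)\big|.$$

We use the VC inequality. For $N$ independent variables and a class of indicators of VC dimension $l$, the expected largest deviation of an average from its mean is $O(\sqrt{l/N})$ [17, Section 8.3]. Its proof by symmetrization does not need identical distributions.

Each $\operatorname{sign}(\gamma'_{rs})S(z_{rs}-\gamma_{rs})$ is a fixed bounded combination of four indicators. Each indicator is that of an intersection of at most two half-spaces in $\mathbb R^{2j+1}$, evaluated at the row indicator, the column indicator and $z_{rs}$. So $l=O(k)$ and $N=j^2$, which gives $\mathbb E\varepsilon\lesssim k^{-1/2}$.

Let $\hat\gamma_{rs}=\tilde a_r+\tilde b_s$ minimize $\operatorname{disc}(z-\gamma)$. The minimum is attained, since only finitely many values occur. As in B.3, select the minimizer so that $z-\hat\gamma$ is invariant. Taking $\gamma=\gamma'=\hat\gamma$,
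$$\operatorname{avg}|\mu(\hat\gamma_{rs})|\le\operatorname{disc}(z-\hat\gamma)+\varepsilon\le\operatorname{disc}(z)+\varepsilon\le2\varepsilon.$$
For large $C_1$, this is at most $p/300$ with probability at least $0.9$. On that event, averaging over pairs gives back indices $r_0,s_0$ with
$$|\mu(\hat\gamma_{r_0s_0})|+\operatorname{avg}_s|\mu(\hat\gamma_{r_0s})|+\operatorname{avg}_r|\mu(\hat\gamma_{rs_0})|\le p/100.\tag{11}$$
In particular $|\tilde a_{r_0}+\tilde b_{s_0}|\le W$, and $|\hat\gamma_{r_0s}|\le W$ for at least $49/50$ of the back columns.

*Extending to the front.* For a front row $r$, define
$$\hat a_r=\inf\Big\{a:\operatorname{avg}_{s\text{ back}}S(z_{rs}-\tilde b_s-a)\le0\Big\}.$$
Define $\hat b_s$ symmetrically. Property 2 is immediate. Adding a clock table to $z$ adds the corresponding entry to $\hat a_r+\hat b_s$, which gives property 1.

The average defining $\hat a_r$ is nonincreasing in $a$. Given $\mathcal B$, its mean is $-\operatorname{avg}_s\mu(\tilde b_s+a)$ and its variance is at most $1/(4j)$. By (11) and the monotonicity of $\mu$, the mean at $a=\tilde a_{r_0}+2W$ is at most
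$$-\tfrac{49}{50}\cdot\tfrac p2+\tfrac p{100}\le-\tfrac p3.$$
Likewise, the mean at $a=\tilde a_{r_0}-2W$ is at least $p/3$.

For large $C_1$, Chebyshev's inequality gives $|\hat a_1-\tilde a_{r_0}|\le2W$ with conditional probability at least $0.9$. The same holds for $|\hat b_1-\tilde b_{s_0}|$. Hence $|\hat a_1+\hat b_1|\le5W$ with probability at least $0.9^3>1/2$. ∎
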